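# Sparse Regularized Learning with Matérn Kernels in Fixed Dimension: An Approximation Scheme Based on Bounded Exchanges

Claude

*Autonomous unpublished manuscript*

The computation of sparse solutions to regularized learning problems is investigated for Matérn kernels of any fixed order \(s>d/2\) in any fixed dimension \(d\). A local search that keeps at most \((1+\varepsilon)n\) kernel units, and exchanges a bounded number of them at a time, is proved to match the best combination of \(n\) units centered at the data, up to a geometrically decaying additive term. Its centers are selected among the inputs and an explicit set of auxiliary grid points. For approximation in the norm of the reproducing kernel Hilbert space, this gives a polynomial-time scheme for arbitrary inputs, with no hypothesis of incoherence or good conditioning. The same is proved for the Tikhonov functional in two settings: arbitrary inputs with a fixed regularization parameter and, with high probability, \(m\) inputs drawn from a positive Lipschitz density on a torus, with any parameter above a threshold of order \((\ln m/m)^{2s/d}\). Ivanov, Phillips, and Miller regularizations are covered in the same settings, with an explicit additive slack.

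## 1 Introduction

Given a data sample \(z=\{(x_i,y_i)\in X\times\mathbb R,\ i=1,\dots,m\}\) and a kernel \(K\) with reproducing kernel Hilbert space (RKHS) \(\mathcal H_K(X)\), regularized learning balances the empirical error
\[
\mathcal E_z(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2
\]
against the squared norm \(\|f\|_K^2\). Tikhonov regularization minimizes a weighted sum of the two quantities. Ivanov and Phillips regularizations minimize one under a bound on the other, and Miller regularization bounds both. The solutions generally involve all the \(m\) units \(K_{x_i}=K(x_i,\cdot)\).

Building on Zhang (2002) and Kůrková and Sanguineti (2005), Gnecco and Sanguineti (2010) estimated, for the four techniques, what is lost when only \(n\) units are allowed. Their estimates concern the best \(n\)-tuple of units and do not say how to find it. The algorithms they review compete with that \(n\)-tuple only for nearly orthogonal units. They also leave open the extension of greedy guarantees to the three constrained techniques.

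For general dictionaries, the best \(n\)-tuple is NP-hard to find (Natarajan, 1995). Under a standard complexity assumption, allowing a constant factor more units does not help (Foster, Karloff, & Thaler, 2015). Known guarantees depend on the coherence or on a restricted condition number of the dictionary, and both degenerate when two centers approach each other.

We show that for Matérn kernels in fixed dimension, an arbitrarily small fraction of extra units is enough. The main result, theorem 1, is a substitute for convexity on the nonconvex set of sparse models. Let \(f\) have at most \((1+\varepsilon)n\) units and \(g\) at most \(n\). For suitable candidate centers and quadratic functionals, one can change a *bounded number of coefficients* of \(f\), stay within the budget, and move the values of two such functionals at once a fraction at least \(1/n\) of the way toward their values at \(g\), or below. The bound does not depend on \(n\), \(f\), or \(g\). Hence every local optimum is at least as good as the global optimum with \(n\) units.

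This yields approximation schemes for two tasks:

- Best \(n\)-term approximation in the RKHS norm, for arbitrary inputs (theorem 3).
- The four regularization problems (theorem 4), either for arbitrary inputs and a fixed minimum amount \(\gamma_0\) of regularization, or for random inputs with a positive Lipschitz density on a torus and \(\gamma_0=o(1/m)\). The three constrained problems incur a slack proportional to \(\gamma_0\).

The computed models may use auxiliary centers. The work is polynomial in \(m\), in the logarithm of the inverse tolerance, and in the logarithm of the inverse separation of the inputs. We know of no earlier approximation scheme for these problems.

The letter is organized as follows. Section 2 fixes the setting. Section 3 states the exchange theorem, which is proved in sections 4 and 5. Section 6 applies it to learning. Section 7 discusses earlier algorithms and the sources of our techniques. Two auxiliary propositions are proved in the appendix.

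## 2 Kernels, Candidate Centers, and Functionals

Throughout, \(X\) is either \(\mathbb R^d\) or the torus \(\mathbb T^d=\mathbb R^d/\mathbb Z^d\), and \(s>d/2\) is a real number. The kernel \(K\) is translation invariant, with Fourier transform \((1+|\xi|^2)^{-s}\). So it is the Matérn kernel of smoothness \(s-d/2\), or its periodization, and \(\mathcal H_K(X)\) is the Sobolev space \(H^s(X)\). We let \(s_K^2=K(x,x)\) and \(\mathbf x=\{x_1,\dots,x_m\}\), and we denote closed balls in \(X\) by \(B(a,R)\).

For \(Z\subseteq X\), let \(G_Z=\{K_x:x\in Z\}\), and let \(\operatorname{span}_tG_Z\) be the set of linear combinations of at most \(t\) of its elements. Since \(K\) is positive definite, every \(f\in\operatorname{span}G_X\) has a unique expansion. We denote by \(\operatorname{cen}(f)\) the set of its centers with nonzero coefficients, and by \(|f|_0\) their number.

We fix a weight \(\mu\) on \(X\). On \(\mathbb R^d\) we take \(\mu=1\). On \(\mathbb T^d\), \(\mu\) is any positive Lipschitz probability density. The letters \(C\) and \(c\) denote positive constants, not always the same, that depend only on \(d\), \(s\), and \(\mu\).

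The set of candidate centers must not leave large holes near places where it has many points.

**Definition 1.** Let \(t_0,N\ge1\). A set \(Z\subseteq X\) is *\((t_0,N)\)-rich* if the following holds for all integers \(t\in[t_0,N]\) and all \(0<R\le N\). Whenever \(B(a,R)\) contains at least \(t\) points of \(Z\), every point of \(B(a,4R)\) is within distance \(Rt^{-1/(2d)}\) of a point of \(Z\).

**Proposition 1 (rich sets).** *For every \(N\ge1\), the following hold:*

i. *The set \(X\) is \((1,N)\)-rich.*

ii. *Let the inputs be arbitrary, and let \(\ell\le1\) be a positive lower bound on the distances between distinct inputs. There is an explicit \((C,N)\)-rich set \(Z\supseteq\mathbf x\) with \(|Z|\le CmN\ln(2N/\ell)\).*

iii. *If \(X=\mathbb T^d\) and the covering radius of \(\mathbf x\) is at most \(b\ge1\) times its minimum distance, then \(\mathbf x\) is \(((4b)^{2d},N)\)-rich.*

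iv. *If \(X=\mathbb T^d\), the inputs are independent with density \(\mu\), and \(\tau\in(0,1)\), then \(\mathbf x\) is \((C\ln^2(2m/\tau),N)\)-rich with probability at least \(1-\tau\).*

We call *reference form* every quadratic form
\[
q^\circ(f)=c_1\|f\|_K^2+c_2\int_X f^2\mu\,dx,\qquad c_1,c_2\ge0,\quad c_1+c_2>0. \tag{2.1}
\]
Reference forms are positive definite.

**Definition 2.** Let \(Q\ge0\) be a functional on \(\operatorname{span}G_X\) that is the sum of a quadratic form \(q\) and an affine functional. Then \(Q\) is *\((\theta,k)\)-admissible* if there exist a reference form \(q^\circ\) and a subspace \(V\) of codimension at most \(k\) such that
\[
q^\circ\le q\ \text{ on }\operatorname{span}G_X,\qquad q\le(1+\theta)q^\circ\ \text{ on }V. \tag{2.2}
\]

**Proposition 2 (admissible functionals).** *For every \(\theta\in(0,1]\), the following hold:*

i. *For every \(f^*\in\mathcal H_K(X)\), the functional \(\|\cdot-f^*\|_K^2\) is \((\theta,0)\)-admissible.*

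ii. *For arbitrary data and \(\gamma_0>0\), the functional \(\mathcal E_z+\gamma_0\|\cdot\|_K^2\) is \((\theta,k)\)-admissible with \(k=\lfloor s_K^2/(\theta\gamma_0)\rfloor\).*

iii. *Let \(X=\mathbb T^d\), the inputs be independent with density \(\mu\), \(\tau\in(0,1)\), and*
\[
\gamma_0=\left(\frac{C\ln(2m/\tau)}{\theta^2m}\right)^{2s/d}. \tag{2.3}
\]
*With probability at least \(1-\tau\), the functional \(\mathcal E_z+\gamma_0\|\cdot\|_K^2\) is \((\theta,0)\)-admissible for all outputs.*

Both propositions are proved in the appendix.

## 3 Local Versus Global Optimality

**Theorem 1 (exchange theorem).** *Let \(\varepsilon\in(0,1]\), \(t_0\ge1\), and \(k\) be a nonnegative integer. There is an integer*
\[
P\le Ct_0(k+1)\varepsilon^{-C} \tag{3.1}
\]
*with the following property. Let \(n\) be a positive integer, \(Z\) a \((t_0,3n)\)-rich set, and \(Q_1,Q_2\) two \((\varepsilon/100,k)\)-admissible functionals. For all \(f\in\operatorname{span}_{(1+\varepsilon)n}G_Z\) and \(g\in\operatorname{span}_nG_Z\), there exist \(f'\in\operatorname{span}_{(1+\varepsilon)n}G_Z\) and \(\lambda\in[1/n,1]\) such that \(|f'-f|_0\le P\) and*
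\[
Q_j(f')\le(1-\lambda)Q_j(f)+\lambda Q_j(g),\qquad j=1,2. \tag{3.2}
\]

Because two functionals are controlled at once, constraints can be handled. Let \(\Psi:[0,+\infty)^2\to[0,+\infty]\) be convex, lower semicontinuous, and nondecreasing in each argument, and let
\[
\Phi(f)=\Psi(Q_1(f),Q_2(f)),\qquad \Phi_n=\inf_{g\in\operatorname{span}_nG_Z}\Phi(g).
\]
On a finite-dimensional subspace, \(Q_1\) and \(Q_2\) are coercive, so \(\Phi\ge\Phi(0)\) outside a ball and \(\Phi\) attains its minimum.

For finite \(Z\), the *exchange algorithm* starts from some \(f_0\in\operatorname{span}_{(1+\varepsilon)n}G_Z\) with \(\Phi(f_0)<+\infty\) and obtains \(f_{i+1}\) from \(f_i\) as follows:

1. List the sets \(S\subseteq Z\) with \(|S|\le(1+\varepsilon)n\) whose symmetric difference with \(\operatorname{cen}(f_i)\) has at most \(P\) points.
2. Minimize \(\Phi\) over \(\operatorname{span}G_S\) for each such \(S\), and let \(f_{i+1}\) be the best result.

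An iteration consists of at most \((|Z|+1)^P\) convex problems, each with at most \(2n\) unknowns.

**Theorem 2.** *Under the assumptions of theorem 1, the following hold:*

i. *Let \(f\in\operatorname{span}_{(1+\varepsilon)n}G_Z\) and \(\Phi(f)<+\infty\). If no \(f'\) in the same set with \(|f'-f|_0\le P\) has \(\Phi(f')<\Phi(f)\), then \(\Phi(f)\le\Phi_n\).*

ii. *If \(Z\) is finite, the exchange algorithm satisfies \(\Phi(f_i)\le\Phi_n+e^{-i/n}\Phi(f_0)\).*

**Proof.** Let \(g\in\operatorname{span}_nG_Z\) with \(\Phi(g)<\Phi(f)<+\infty\). By equation 3.2 and the monotonicity and convexity of \(\Psi\),
\[
\Phi(f')-\Phi(g)\le(1-1/n)\,(\Phi(f)-\Phi(g)).
\]
This gives item i. For item ii, take \(f=f_i\). The set \(\operatorname{cen}(f')\) is listed in step 1, so \(\Phi(f_{i+1})\le\Phi(f')\). As the values \(\Phi(f_i)\) never increase, induction gives \(\Phi(f_i)\le\Phi(g)+(1-1/n)^i\Phi(f_0)\) for every \(g\in\operatorname{span}_nG_Z\). ∎

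Item i includes \(Z=X\), that is, the case of free centers.

## 4 Splitting of Kernel Expansions

We shall write \(g-f\) as a sum of short expansions. Simply grouping its terms does not work, since a group can have a norm arbitrarily larger than the whole. The next proposition repairs this with a few auxiliary centers.

**Proposition 3.** *There exist \(\alpha,c\in(0,1)\) and \(C\), depending only on \(d\), \(s\), and \(\mu\), with the following property. Let \(Z\) be \((t_0,N)\)-rich, \(v\in\operatorname{span}G_Z\), \(t=|v|_0\), and \(Ct_0\le t\le N\). Then \(v=v'+v''\), where \(v',v''\in\operatorname{span}G_Z\) satisfy:*

i. \(\max\{|v'|_0,|v''|_0\}\le(1-c)t\).

ii. \(|v'|_0+|v''|_0\le(1+t^{-\alpha})t\).

iii. \(q^\circ(v')+q^\circ(v'')\le(1+t^{-\alpha})q^\circ(v)\) *for every reference form* \(q^\circ\).

**Proof.** In this proof, an expansion \(\sum_jc_jK_{z_j}\) is identified with the measure \(\sum_jc_j\delta_{z_j}\). The two forms combined in equation 2.1 then read
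\[
\int_X\omega\,\big|(1-\Delta)^{-\sigma/2}v\big|^2dx,\qquad(\sigma,\omega)=(s,1)\ \text{ or }\ (2s,\mu). \tag{4.1}
\]
Our splitting will be the same for both, so it suffices to prove item iii for each of them. We may suppose that \(t\) is large.

*Step 1: The cut.* Fix \(c_0=c_0(d)\) so small that at most \(1/(2c_0)\) balls of radius \(1/2\) cover a Euclidean ball of radius 2, and at most \(1/c_0\) balls of radius \(1/10\) cover \(\mathbb T^d\). Let \(B(a,R)\) be a smallest ball containing at least \(c_0t\) centers of \(v\). Then \(R>0\), the ball \(B(a,2R)\) contains at most \(t/2\) centers, and on the torus \(R\le1/10\).

Translate and dilate so that \(B(a,R)\) becomes \(B(0,1)\). Up to a factor independent of \(v\), the form 4.1 becomes \(\int\omega|Av|^2\), where \(A\) is the Fourier multiplier
\[
\langle\xi\rangle^{-\sigma},\qquad\langle\xi\rangle=(R^2+|\xi|^2)^{1/2}.
\]
The torus now has period \(1/R\ge10\), and the Lipschitz constant of \(\omega\) has not increased. Frequency integrals are taken with respect to the Plancherel measure. On the torus they are Riemann sums with step less than 1, so the bounds below are uniform in \(R\). Let
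\[
M=\lceil2s\rceil+1,\quad \beta=2(c_0t)^{-1/(2d)},\quad \Omega=\beta^{-\frac{s-d/2}{2s+1}},\quad J=\big\lceil\Omega^{1/(2M+2d)}\big\rceil.
\]
For large \(t\), one has \(1\le\Omega\le t\).

Divide \(\{1<|y|\le2\}\) into \(J\) shells of equal width. One of them contains at most \(t/J\) centers. Let \(\varphi\) be a smooth function with values in \([0,1]\), equal to 1 on the ball enclosed by this shell and to 0 beyond the shell, whose derivatives of order \(i\le M+d\) are bounded by \(CJ^i\). By the Cauchy–Schwarz inequality,
\[
\int|\hat\varphi(\zeta)|(1+|\zeta|)^Md\zeta\le C\|\varphi\|_{H^{M+d}}\le C\Omega^{1/2}. \tag{4.2}
\]

*Step 2: A high-pass filter.* If \(R>\Omega\), let \(H=I\). Otherwise, let \(H\) be the Fourier multiplier
\[
h(\xi)=(1-\hat\kappa(\xi/\Omega))^M,
\]
where \(\kappa\) is a fixed smooth even probability density, supported in \(B(0,1/(2M))\), with \(\hat\kappa\ge0\). In the latter case \(h(\xi)\le C\min\{1,|\xi|/\Omega\}^M\), and \(L=I-H\) is the convolution with \(\Omega^dl(\Omega\,\cdot)\), for a fixed smooth \(l\) supported in \(B(0,1/2)\). In both cases, the symbol \(h\) of \(H\) satisfies
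\[
0\le h\le1,\qquad h(\xi)\langle\xi\rangle^{-j}\le C\Omega^{-j}\quad\text{for real } j\in[0,M]. \tag{4.3}
\]
Let \(U=H\varphi H\). On \(L^2\), this operator is self-adjoint and \(0\le U\le I\).

We show that \(U\) almost commutes with \(A\). The Fourier transform of \(AUv-UAv\) is
\[
\int h(\xi)h(\xi')\,\hat\varphi(\xi-\xi')\left(\frac{\langle\xi'\rangle^\sigma}{\langle\xi\rangle^\sigma}-1\right)\widehat{Av}(\xi')\,d\xi'.
\]
Let \(\zeta=\xi-\xi'\). Since \(|\langle\xi'\rangle-\langle\xi\rangle|\le|\zeta|\), equation 4.3 gives
\[
h(\xi)\left|\frac{\langle\xi'\rangle^\sigma}{\langle\xi\rangle^\sigma}-1\right|
\le Ch(\xi)\left(\frac{|\zeta|}{\langle\xi\rangle}+\frac{|\zeta|^{\sigma+1}}{\langle\xi\rangle^{\sigma+1}}\right)\le\frac C\Omega(1+|\zeta|)^M.
\]
By Young's inequality and equation 4.2,
\[
\|AUv-UAv\|_2\le C\Omega^{-1/2}\|Av\|_2. \tag{4.4}
\]

*Step 3: The auxiliary centers.* Let \(\psi=\varphi v-Uv\). We claim that there is a measure \(\pi\), supported on at most \(C\sqrt t\) points of \(Z\) and independent of \(\sigma\), such that
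\[
\|A(\psi-\pi)\|_2\le C\Omega^{-1/2}\|Av\|_2. \tag{4.5}
\]
If \(R>\Omega\), then \(\psi=0\) and we take \(\pi=0\). Let \(R\le\Omega\). Then
\[
\psi=(L\varphi+\varphi L-L\varphi L)v
\]
is a smooth function supported in \(B(0,3)\). The rapid decay of \(\hat l\) gives
\[
|\hat l(\xi/\Omega)|\,\langle\xi'\rangle^\sigma\le C\Omega^\sigma(1+|\xi-\xi'|)^\sigma.
\]
So \(\|Lv\|_2\le C\Omega^\sigma\|Av\|_2\) and, by equation 4.2, \(\|L\varphi v\|_2\le C\Omega^{\sigma+1/2}\|Av\|_2\). Hence
\[
\|\psi\|_1\le C\|\psi\|_2\le C\Omega^{2s+1/2}\|Av\|_2. \tag{4.6}
\]

As \(R\le\Omega\le N\), definition 1 applies with \(\lceil c_0t\rceil\) points. So every point of \(B(0,4)\) is within \(\beta/2\) of \(Z\). Choose a point of \(Z\) near each point of a \(\beta/2\)-net. This gives \(Z'\subseteq Z\), with \(|Z'|\le C\beta^{-d}\le C\sqrt t\), such that every point of \(B(0,4)\) is within \(\beta\) of \(Z'\).

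Fix nodes \(p_1,\dots,p_D\) in the unit ball that are unisolvent for polynomials of degree less than \(M\). By continuity, there is \(c'>0\) such that, when each node moves by at most \(c'\), they remain unisolvent with uniformly bounded Lagrange polynomials. For \(y\in B(0,3)\), replace each \(y+(\beta/c')p_i\) by a nearest point of \(Z'\), breaking ties in a fixed order. Interpolation at these points gives a measure \(\pi_y\) on \(Z'\cap B(y,C\beta)\), of total variation at most \(C\), that agrees with \(\delta_y\) on polynomials of degree less than \(M\).

By Taylor's formula, the Fourier transform of \(\delta_y-\pi_y\) is bounded by \(C\min\{1,\beta|\xi|\}^M\). Therefore
\[
\|A(\delta_y-\pi_y)\|_2^2\le C\beta^{2\sigma}\int(1+\beta|\xi|)^{-2\sigma}d\xi\le C\beta^{2\sigma-d}\le C\Omega^{-2(2s+1)}.
\]
Let \(\pi=\int\psi(y)\pi_y\,dy\). Then \(\psi-\pi=\int\psi(y)(\delta_y-\pi_y)\,dy\), and equation 4.5 follows from equation 4.6.

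*Step 4: The splitting.* Let
\[
v'=\varphi v-\pi,\qquad v''=(1-\varphi)v+\pi.
\]
By step 1,
\[
|v'|_0\le t/2+C\sqrt t,\qquad|v''|_0\le(1-c_0)t+C\sqrt t,\qquad|v'|_0+|v''|_0\le t+t/J+C\sqrt t.
\]
This proves items i and ii.

Since \(v'=Uv+(\psi-\pi)\), equations 4.4 and 4.5 give \(\|Av'-UAv\|_2\le C\Omega^{-1/2}\|Av\|_2\). The function \(\sqrt\omega\) is Lipschitz, bounded, and bounded away from 0. So its commutator with \(H\), and hence with \(U\), has norm at most \(C/\Omega\) on \(L^2\). With \(F=\sqrt\omega\,Av\), we get
\[
\sqrt\omega\,Av'=UF+e,\qquad\sqrt\omega\,Av''=(I-U)F-e,\qquad\|e\|_2\le C\Omega^{-1/2}\|F\|_2.
\]
Finally, \(0\le U\le I\) implies \(\|UF\|_2^2+\|(I-U)F\|_2^2\le\|F\|_2^2\). Thus item iii holds with the factor \(1+C\Omega^{-1/2}\), which is at most \(1+t^{-\alpha}\) for small \(\alpha\) and large \(t\). ∎

The losses in proposition 3 are summable along a recursion. At a small further cost in centers, they can be turned into a gain.

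**Proposition 4.** *Let \(0<\theta\le1/100\), \(Z\) be \((t_0,N)\)-rich, \(q_1^\circ,q_2^\circ\) be reference forms, and \(p=\lceil Ct_0\theta^{-1/\alpha}\rceil\) with \(C\) large enough. Every \(v\in\operatorname{span}_NG_Z\) is a finite sum of nonzero elements \(w_i\in\operatorname{span}_pG_Z\) such that*
\[
\sum_i|w_i|_0\le(1+14\theta)|v|_0+2p,\qquad\sum_iq_j^\circ(w_i)\le\frac{q_j^\circ(v)}{(1+\theta)^2},\quad j=1,2. \tag{4.7}
\]

**Proof.** Apply proposition 3 to \(v\), and then to every resulting piece with more than \(p\) centers. Along each branch of the recursion, the sizes of the pieces that are split exceed \(p\) and decrease at least by the factor \(1-c\). So the product of their factors \(1+t^{-\alpha}\) is at most
\[
\exp\Big(p^{-\alpha}\sum_{i\ge0}(1-c)^{i\alpha}\Big)\le1+\theta.
\]
By induction from the leaves, the final pieces have total size at most \((1+\theta)|v|_0\), and their values of \(q_j^\circ\) sum to at most \((1+\theta)q_j^\circ(v)\). Discard the zero pieces.

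For \(j=1,2\), order the pieces by decreasing ratio \(q_j^\circ(w)/|w|_0\). Mark the shortest initial segment that has at least a fraction \(6\theta\) of the total size. Its size exceeds that fraction by at most \(p\), and it carries at least a fraction \(6\theta\) of the sum of the values of \(q_j^\circ\).

Replace every marked piece \(w\) by two copies of \(w/2\). This doubles its contribution to the size and halves its contribution to both quadratic sums. The total size is now at most \((1+12\theta)(1+\theta)|v|_0+2p\). The \(j\)th quadratic sum is at most \((1-3\theta)(1+\theta)q_j^\circ(v)\). Equation 4.7 follows, since \((1-3\theta)(1+\theta)^3\le1\). ∎

## 5 Selection of a Bounded Exchange

A center of \(f\) disappears only when the piece that cancels it is applied in full. So we need to apply a small fraction of the pieces with coefficient exactly 1. We use a theorem of Dines (1941): if \(H_1,H_2\) are quadratic forms on a finite-dimensional real vector space \(Y\), then \(\{(H_1(y),H_2(y)):y\in Y\}\) is convex.

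**Proposition 5.** *Let \(w_i\), \(i\in I\), be finitely many nonzero vectors, \(q_1^\circ,q_2^\circ\) positive-definite quadratic forms, \(\lambda\in(0,1)\), \(\theta>0\), and \(W\subseteq\mathbb R^I\) a subspace of codimension at most \(k'\). There exists \(u\in[0,1]^I\), with \(u-\lambda\mathbf 1\in W\) and at most \((k'+2)(1+1/\theta)\) coordinates in \((0,1)\), such that*
\[
q_j^\circ\Big(\sum_i(u_i-\lambda)w_i\Big)\le(1+\theta)\lambda(1-\lambda)\sum_iq_j^\circ(w_i),\qquad j=1,2. \tag{5.1}
\]

**Proof.** Let
\[
F_j(u)=q_j^\circ\Big(\sum_i(u_i-\lambda)w_i\Big)+(1+\theta)\sum_iu_i(1-u_i)q_j^\circ(w_i).
\]
Among the points \(u\in[0,1]^I\) with \(u-\lambda\mathbf 1\in W\) and \(F_j(u)\le F_j(\lambda\mathbf 1)\) for \(j=1,2\), choose one with the fewest coordinates in \((0,1)\). It satisfies equation 5.1. Let \(I'\) be the set of those coordinates.

Let \(Y\) be the space of the vectors \(y\in W\) that are supported on \(I'\) and orthogonal to \(\nabla F_1(u)\) and \(\nabla F_2(u)\). Then \(\dim Y\ge|I'|-k'-2\). For \(y\in Y\), one has \(F_j(u+y)=F_j(u)+H_j(y)\), where
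\[
H_j(y)=q_j^\circ\Big(\sum_iy_iw_i\Big)-(1+\theta)\sum_iy_i^2q_j^\circ(w_i).
\]
No \(y\in Y\) makes both \(H_1(y)\) and \(H_2(y)\) negative. Otherwise we could move along \(y\) until one more coordinate reaches 0 or 1. By Dines's theorem and separation from the open negative quadrant, there are \(c_1,c_2\ge0\), not both zero, such that \(c_1H_1+c_2H_2\ge0\) on \(Y\).

Consider the Gram matrix of the vectors \(w_i\), \(i\in I'\), normalized to unit length in the inner product of \(c_1q_1^\circ+c_2q_2^\circ\). It is positive semidefinite and has trace \(|I'|\). By the min-max principle, at least \(\dim Y\) of its eigenvalues are at least \(1+\theta\). So \((1+\theta)(|I'|-k'-2)\le|I'|\), which is the stated bound. ∎

**Proof of theorem 1.** Let \(\theta=\varepsilon/100\), take \(p\) from proposition 4, and set
\[
n_1=(2k+6)(1+1/\theta),\qquad\lambda=\frac{2p(n_1+2)}{\varepsilon n},\qquad P=\left\lceil\frac{8p(n_1+2)}{\varepsilon}\right\rceil.
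\]
Then equation 3.1 holds and \(\lambda\ge1/n\). Let \(v=g-f\), so that \(|v|_0\le3n\). If \(\lambda\ge1\), then \(3n\le P\), and \(f'=g\) satisfies the statement with 1 in place of \(\lambda\). The same choice works if \(v=0\). Suppose from now on that \(\lambda<1\) and \(v\ne0\).

Let \(q_j\), \(q_j^\circ\), and \(V_j\) be associated with \(Q_j\) by definition 2. Write \(v=\sum_iw_i\) as in proposition 4. Let \(S=\operatorname{cen}(f)\) and \(S^*=\operatorname{cen}(g)\). We count the centers that each piece inserts and removes:

- \(a_i\) is the number of centers of \(w_i\) outside \(S\).
- \(b_i\) is the number of points of \(S\setminus S^*\) that are centers of \(w_i\) and of no other piece. At such a point, the coefficient of \(w_i\) is the opposite of that of \(f\).

For \(x\in X\), let \(e(x)\) be the number of pieces with a center at \(x\), minus 1 if \(x\in\operatorname{cen}(v)\). Then \(e\ge0\), and \(\sum_xe(x)\le\varepsilon n/2+2p\) by equation 4.7. Moreover,
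\[
\sum_ia_i=|S^*\setminus S|+\sum_{x\notin S}e(x),\qquad\sum_ib_i\ge|S\setminus S^*|-\sum_{x\in S}e(x).
\]
Hence
\[
\sum_i(a_i-b_i)\le n-|S|+\varepsilon n/2+2p. \tag{5.2}
\]

For a vector \(u\), write \(w=\sum_i(u_i-\lambda)w_i\). Apply proposition 5 with the following conditions on \(u-\lambda\mathbf 1\), which amount to at most \(2k+4\) linear equations:

- \(w\in V_1\cap V_2\).
- The derivatives of \(Q_1\) and \(Q_2\) at \(f+\lambda v\) vanish in the direction \(w\).
- \(\sum_i(u_i-\lambda)(a_i-b_i)=0\) and \(\sum_i(u_i-\lambda)|w_i|_0=0\).

The resulting \(u\) has at most \(n_1\) fractional coordinates. Let
\[
f'=f+\sum_iu_iw_i=f+\lambda v+w.
\]

*The budget.* For a fractional coordinate, \(a_i-u_i(a_i-b_i)=(1-u_i)a_i+u_ib_i\le p\). So, by equation 5.2,
\[
\begin{aligned}
|f'|_0&\le|S|+\sum_{u_i>0}a_i-\sum_{u_i=1}b_i\le|S|+\lambda\sum_i(a_i-b_i)+pn_1\\
&\le(1-\lambda)(1+\varepsilon)n+\lambda(1+\varepsilon/2)n+p(n_1+2)=(1+\varepsilon)n.
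\end{aligned}
\]

*The size of the exchange.* Similarly,
\[
|f'-f|_0\le\lambda\sum_i|w_i|_0+pn_1\le\tfrac72\lambda n+p(n_1+2)\le P.
\]

*The functionals.* Equations 2.2, 5.1, and 4.7 give
\[
q_j(w)\le(1+\theta)q_j^\circ(w)\le\lambda(1-\lambda)q_j^\circ(v)\le\lambda(1-\lambda)q_j(v).
\]
As \(Q_j\) is quadratic and its derivative in the direction \(w\) vanishes,
\[
Q_j(f')=Q_j(f+\lambda v)+q_j(w)=(1-\lambda)Q_j(f)+\lambda Q_j(g)-\lambda(1-\lambda)q_j(v)+q_j(w).
\]
This proves equation 3.2. ∎

## 6 Estimates for Regularized Learning

In this section \(n\le m\), \(\varepsilon\in(0,1]\), \(\delta>0\), and \(Z\supseteq\mathbf x\) is the set from proposition 1(ii) with \(N=3n\). Thus \(|Z|\le Cmn\ln(6n/\ell)\). Running times refer to exact arithmetic, with function evaluations at unit cost.

### 6.1 Approximation in the RKHS Norm

The best \(n\)-term approximation of a regularized solution is the object on which the estimates of Gnecco and Sanguineti (2010) are built. Computing it is a form of the reduced-set problem (Burges, 1996).

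**Theorem 3.** *Let the inputs be arbitrary and \(f^*\in\mathcal H_K(X)\). With \(P\le C\varepsilon^{-C}\), the exchange algorithm for \(\|\cdot-f^*\|_K^2\), started at 0, returns after \(\lceil n\ln(2+\|f^*\|_K^2/\delta)\rceil\) iterations a function \(\hat f\in\operatorname{span}_{(1+\varepsilon)n}G_Z\) such that*
\[
\|\hat f-f^*\|_K^2\le\min_{g\in\operatorname{span}_nG_{\mathbf x}}\|g-f^*\|_K^2+\delta. \tag{6.1}
\]
*For fixed \(d\), \(s\), and \(\varepsilon\), the running time is polynomial in \(m\), \(\ln(2/\ell)\), and \(\ln(2+\|f^*\|_K^2/\delta)\).*

**Proof.** Apply theorem 2(ii) with \(\mu=1\), \(Q_1=Q_2=\|\cdot-f^*\|_K^2\), and \(\Psi(a,b)=a\), using propositions 1(ii) and 2(i). Each subproblem is the linear system that interpolates \(f^*\) on a set \(S\). ∎

### 6.2 The Four Regularization Techniques

Table 1 lists the four problems. For each of them, \(\mathrm{OPT}_n\) denotes the infimum of its functional over the elements of \(\operatorname{span}_nG_{\mathbf x}\) that satisfy its constraints.

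**Table 1: The Regularized Problems.**

| Technique | Functional | Constraints |
|---|---|---|
| Tikhonov | \(\mathcal E_z(f)+\gamma\Vert f\Vert_K^2\) | None |
| Ivanov | \(\mathcal E_z(f)\) | \(\Vert f\Vert_K\le r\) |
| Phillips | \(\Vert f\Vert_K^2\) | \(\mathcal E_z(f)\le\eta^2\) |
| Miller | \(\mathcal E_z(f)+(\eta/r)^2\Vert f\Vert_K^2\) | \(\Vert f\Vert_K\le r\), \(\mathcal E_z(f)\le\eta^2\) |

**Assumption 1.** One of the following holds:

- Setting A: The data are arbitrary and \(\gamma_0>0\) is fixed. In this case \(P\le C(1+1/\gamma_0)\varepsilon^{-C}\).
- Setting B: \(X=\mathbb T^d\), the inputs are independent with density \(\mu\), \(\gamma_0\) is given by equation 2.3 with \(\theta=\varepsilon/100\), and the event of proposition 2(iii) occurs. In this case \(P\le C\varepsilon^{-C}\).

In setting B, the event has probability at least \(1-\tau\). Since \(2s>d\), one has \(\gamma_0=o(1/m)\) for fixed \(\varepsilon\) and \(\tau\).

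**Theorem 4.** *Let assumption 1 hold, \(r>0\), \(\eta\ge0\), and \(\delta'=\gamma_0r^2+\delta\). For each of the four problems, at most two runs of the exchange algorithm return a function \(\hat f\in\operatorname{span}_{(1+\varepsilon)n}G_Z\) with the corresponding property below:*

i. *Tikhonov. If \(\gamma\ge\gamma_0\), then \(\mathcal E_z(\hat f)+\gamma\|\hat f\|_K^2\le\mathrm{OPT}_n+\delta\).*

ii. *Ivanov. \(\|\hat f\|_K\le r\) and \(\mathcal E_z(\hat f)\le\mathrm{OPT}_n+\delta'\).*

*For the last two items, suppose that some \(g\in\operatorname{span}_nG_{\mathbf x}\) has \(\|g\|_K\le r\) and \(\mathcal E_z(g)\le\eta^2\).*

iii. *Phillips. \(\mathcal E_z(\hat f)\le\eta^2+\delta'\) and \(\|\hat f\|_K^2\le\mathrm{OPT}_n+\delta\).*

iv. *Miller. \(\|\hat f\|_K\le r\), \(\mathcal E_z(\hat f)\le\eta^2+\delta'\), and \(\mathcal E_z(\hat f)+(\eta/r)^2\|\hat f\|_K^2\le\mathrm{OPT}_n+\delta'\).*

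*Each run takes at most \(\lceil n\ln(2+\Phi_0/\delta)\rceil\) iterations, where \(\Phi_0=\mathcal E_z(0)\) in items i and ii and \(\Phi_0=\mathcal E_z(0)+r^2+2\eta^2+\delta'\) otherwise.*

**Proof.** Let \(Q_1=\mathcal E_z+\gamma_0\|\cdot\|_K^2\) and \(Q_2=\|\cdot\|_K^2\). They are admissible by proposition 2, and equation 3.1 gives the values of \(P\) in assumption 1. We apply theorem 2(ii).

(i) Take \(\Psi(a,b)=a+(\gamma-\gamma_0)b\) and \(f_0=0\).

(ii) Take \(\Psi(a,b)=a\) for \(b\le r^2\), \(\Psi=+\infty\) elsewhere, and \(f_0=0\). For every feasible \(g\in\operatorname{span}_nG_{\mathbf x}\),
\[
\mathcal E_z(\hat f)\le Q_1(\hat f)\le Q_1(g)+\delta\le\mathcal E_z(g)+\delta'.
\]

(iii, iv) By the last inequality, the output of item ii has \((Q_1,Q_2)\) in the rectangle \([0,\eta^2+\delta']\times[0,r^2]\). So does every \(g\) with \(\|g\|_K\le r\) and \(\mathcal E_z(g)\le\eta^2\). Start a second run from that output, with \(\Psi=+\infty\) outside the rectangle. Inside it, take \(\Psi(a,b)=b\) for Phillips regularization and \(\Psi(a,b)=a+(\eta/r)^2b\) for Miller regularization. In the first case, the hypothesis ensures that the extra constraint \(\|g\|_K\le r\) does not change \(\mathrm{OPT}_n\). In the second, \(\Phi\) exceeds the Miller functional on the rectangle by an amount between 0 and \(\gamma_0r^2\). ∎

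The subproblems are linear systems in item i, and convex least-squares problems with one or two quadratic constraints in the other items. With \(d\), \(s\), \(\mu\), and \(\varepsilon\) fixed, and also \(\gamma_0\) in setting A, each iteration has polynomially many of them. In setting B, the degree of the polynomial does not depend on the regularization parameters.

**Remark 1.** The proofs of theorems 3 and 4 use only that \(Z\) is rich and contains \(\mathbf x\). So on the torus the auxiliary centers can be dispensed with in two cases. For quasi-uniform inputs, proposition 1(iii) allows \(Z=\mathbf x\) with a bounded \(P\). For random inputs, proposition 1(iv) allows \(Z=\mathbf x\) with probability at least \(1-\tau\), with \(P\) multiplied by \(C\ln^2(2m/\tau)\); the work is then quasi-polynomial.

### 6.3 A Statistical Bound

Theorem 4(i) gives an oracle inequality of the kind known for exhaustive subset selection (see Bunea, Tsybakov, & Wegkamp, 2007). The deduction is standard. Let \(f_\rho\) be the regression function, and let \(\langle\cdot,\cdot\rangle_m\) and \(\|\cdot\|_m\) be the inner product and norm defined by averaging over the inputs.

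**Proposition 6.** *Let the pairs \((x_i,y_i)\) be independent and identically distributed with \(|y_i|\le\bar y\). Let assumption 1 hold, \(\hat f\) be as in theorem 4(i), and \(\tau'\in(0,1)\). Conditionally on the inputs, with probability at least \(1-\tau'\),*
\[
\|\hat f-f_\rho\|_m^2\le\inf_{g\in\operatorname{span}_nG_{\mathbf x}}\big(3\|g-f_\rho\|_m^2+2\gamma\|g\|_K^2\big)+2\delta+C\bar y^2\,\frac{n\ln(2|Z|)+\ln(1/\tau')}m.
\]

**Proof.** The variables \(\xi_i=y_i-f_\rho(x_i)\) are conditionally independent, centered, and bounded by \(2\bar y\). The set \(Z\) depends only on the inputs. The difference \(\hat f-g\) lies in one of at most \(|Z|^{3n}\) subspaces of dimension at most \(3n\). The \(\|\cdot\|_m\)-unit sphere of each has a \(1/2\)-net with at most \(5^{3n}\) points.

By Hoeffding's inequality and a union bound, with the stated probability \(\langle\xi,u\rangle_m\le\varsigma\|u\|_m\) on all these subspaces, where \(\varsigma^2=C\bar y^2(n\ln(2|Z|)+\ln(1/\tau'))/m\). Theorem 4(i) then gives
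\[
\|\hat f-f_\rho\|_m^2\le\|g-f_\rho\|_m^2+\gamma\|g\|_K^2+\delta+2\varsigma\big(\|\hat f-f_\rho\|_m+\|g-f_\rho\|_m\big).
\]
Apply \(2\varsigma a\le a^2/2+2\varsigma^2\) to the last two terms and rearrange. ∎

## 7 On Other Algorithms for Sparse Solutions

### 7.1 Algorithms for General Dictionaries

Matching pursuit and its variants compete with the best \(n\)-term approximation when the coherence is small (Tropp, 2004) or the submodularity ratio is bounded below (Das & Kempe, 2011). Replacement and thresholding methods match it with a number of terms that exceeds \(n\) by a factor growing with a restricted condition number (Shalev-Shwartz, Srebro, & Zhang, 2010; Axiotis & Sviridenko, 2021). Kelner, Koehler, Meka, and Rohatgi (2021) avoid conditioning hypotheses when the inverse covariance matrix has small treewidth, at the price of logarithmic factors. None of these quantities enters theorem 3.

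### 7.2 Algorithms for Kernel Dictionaries

The guarantees for Nyström methods require a number of centers tied to the effective dimension (Alaoui & Mahoney, 2015; Rudi, Camoriano, & Rosasco, 2015). Greedy kernel methods attain optimal rates over classes of targets (Santin, Wenzel, & Haasdonk, 2023; "Greedy Kernel Quadrature," 2026). Theorems 3 and 4 compare instead with the best \(n\)-term model for the individual target or sample. Under their assumptions, any upper bound on the best \(n\)-term value, even a nonconstructive one, is thereby achieved with \((1+\varepsilon)n\) units, up to the stated slack.

### 7.3 Sources of the Techniques

Analyzing local search by separating the union of a local and a global solution is the method behind the approximation schemes for geometric clustering (Bandyapadhyay & Varadarajan, 2016; Cohen-Addad, Klein, & Mathieu, 2019; Friggstad, Rezapour, & Salavatipour, 2019). The cut around a smallest heavy ball, and the insertion of new points to decouple its two sides, appear for Voronoi diagrams in Bhattiprolu and Har-Peled (2016). In clustering, each point is served by one center, whereas kernel units interact at every distance through signed coefficients.

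Proposition 3 is related to the screening effect in kriging (Stein, 2002; Schäfer, Sullivan, & Owhadi, 2021). Its proof combines a commutator argument, in the spirit of the localization formula for Schrödinger operators (Cycon, Froese, Kirsch, & Simon, 1987), with local polynomial reproduction (Wendland, 2005). Proposition 5 combines the rounding method of Beck and Fiala (1981) with Dines's theorem.

### 7.4 Limits of the Results

The exponent in equation 3.1 is large, so the results concern computational complexity and do not yet give a practical method. They do not cover the gaussian kernel, growing dimension, or \(\varepsilon=0\). We also have not shown that the auxiliary centers can be avoided for arbitrary inputs, or that setting B extends to domains with a boundary.

## Appendix: Rich Sets and Admissible Functionals

**Proof of proposition 1.** Item i is immediate. For the others, we use the following volume bound. If a ball of radius \(R\) contains \(t\ge2\) points at mutual distances at least \(e\), then \(e\le2R\) and \(t\le(1+2R/e)^d\), so
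\[
e\le4Rt^{-1/d}. \tag{A.1}
\]

(ii) Let \(\varrho(y)\) be the distance from \(y\) to \(\mathbf x\), and \(\Lambda=2\sqrt d\,N^{1/d}\). Let \(l_0\) be the integer with \(\ell/2<2^{l_0}\le\ell\). On \(\mathbb R^d\), let \(l_1\) be the integer with \(24N\le2^{l_1}<48N\); on \(\mathbb T^d\), let \(l_1=0\). Define
\[
Z=\mathbf x\cup\bigcup_{l=l_0}^{l_1}\{y\in2^l\mathbb Z^d:\varrho(y)\le\Lambda2^l\}.
\]
Each input contributes at most \((2\Lambda+1)^d\le CN\) points per level, which gives the bound on \(|Z|\).

Suppose that \(\varrho(y)\le\Lambda2^{l_1-1}\), as is always the case on the torus. Take the least \(l\ge l_0\) with \(\varrho(y)\le\Lambda2^{l-1}\). A point of \(2^l\mathbb Z^d\) nearest to \(y\) then belongs to \(Z\), so
\[
\operatorname{dist}(y,Z)\le C\max\{\varrho(y)/\Lambda,\ 2^{l_0}\}. \tag{A.2}
\]

Let \(B(a,R)\) contain at least \(t\) points of \(Z\), with \(3\le t\le N\) and \(R\le N\), and let \(y\in B(a,4R)\). The set \(Z\) is the union of two \(2^{l_0}\)-separated sets, so \(2^{l_0}\le CRt^{-1/d}\) by equation A.1. There are two cases:

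- If \(\varrho(a)\le2R\), then \(\varrho(y)/\Lambda\le6R/\Lambda\le3Rt^{-1/d}\le12N\).
- If \(\varrho(a)>2R\), the points of \(Z\cap B(a,R)\) lie on nested grids of step at least \(e=\varrho(a)/(2\Lambda)\), so they are \(e\)-separated. Hence \(\varrho(y)/\Lambda\le6e\le\min\{24Rt^{-1/d},12N\}\).

In both cases equation A.2 applies and gives \(\operatorname{dist}(y,Z)\le CRt^{-1/d}\). This is at most \(Rt^{-1/(2d)}\) once \(t\) exceeds a constant.

(iii) By equation A.1, the covering radius is at most \(4bRt^{-1/d}\). This is at most \(Rt^{-1/(2d)}\) for \(t\ge(4b)^{2d}\).

(iv) Let \(\Gamma=\ln(2m/\tau)\), and let \(C_1\) be a large constant. If \(m<C_1\Gamma\), the statement is vacuous. Otherwise, partition the torus into equal cubes of side \(e\), with \(C_1\Gamma\le me^d\le2^dC_1\Gamma\). By Chernoff's inequality and a union bound, with probability at least \(1-\tau\) every cube contains between 1 and \(C\Gamma\) inputs. The covering radius is then at most \(\sqrt d\,e\), and a ball of radius \(R\) with \(t\) inputs satisfies \(t\le C\Gamma(2+2R/e)^d\). If \(t\) exceeds a large enough multiple of \(\Gamma^2\), this forces \(\sqrt d\,e\le Rt^{-1/(2d)}\). ∎

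**Proof of proposition 2.** (i) The quadratic part is itself a reference form.

(ii) The form \(\|f\|_m^2\) is represented on \(\mathcal H_K(X)\) by a positive operator of trace \(s_K^2\). At most \(k\) of its eigenvalues exceed \(\theta\gamma_0\). Take \(q^\circ=\gamma_0\|\cdot\|_K^2\), and let \(V\) consist of the expansions orthogonal to the corresponding eigenvectors.

(iii) Equip \(\mathcal H_K(X)\) with the squared norm \(\bar q(f)=\int f^2\mu\,dx+\gamma_0\|f\|_K^2\), and let \(e_x\) represent evaluation at \(x\) in this norm. The Cauchy–Schwarz inequality, applied to the Fourier series of \(f\), gives
\[
\bar q(e_x)\le C\sum_{\xi\in2\pi\mathbb Z^d}\frac1{1+\gamma_0(1+|\xi|^2)^s}\le C\gamma_0^{-d/(2s)}=:b.
\]
Moreover, \(\|\mathbb E\,e_x\otimes e_x\|\le1\) when \(x\) has density \(\mu\).

We use the following consequence of lemma 1 in Oliveira (2010). Let \(Y_1,\dots,Y_m\) be independent and identically distributed vectors with \(\|Y_i\|^2\le b\) and \(\|\mathbb E\,Y_i\otimes Y_i\|\le1\). Then, for \(0<u\le1\) and an absolute constant \(c>0\),
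\[
\mathbf P\Big\{\Big\|\frac1m\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|>u\Big\}\le4m^2e^{-cmu^2/b}.
\]
The bound does not involve the dimension, so it extends to separable Hilbert spaces by finite-dimensional projections.

Take \(Y_i=e_{x_i}\) and \(u=\theta/3\). By equation 2.3, with probability at least \(1-\tau\) the quadratic part \(q\) of \(\mathcal E_z+\gamma_0\|\cdot\|_K^2\) satisfies \(|q-\bar q|\le(\theta/3)\bar q\). Then \(q^\circ=(1-\theta/3)\bar q\) satisfies \(q^\circ\le q\le(1+\theta)q^\circ\) on the whole space. ∎
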